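# A CONVERSE TO THE DISTRIBUTION-FREE PROPERTY OF TYLER'S *M*-ESTIMATOR OF SCATTER

Claude

*Autonomous unpublished manuscript*

When the center is known, Tyler's $M$-estimator of scatter has the same finite sample distribution under all elliptical populations of a given shape. This paper asks which other populations produce that distribution. For populations with a density in $\mathbb R^m$, $m\ge2$, and any single sample size $n>2m$, the answer is that their directions must be distributed, up to sign, as those of the elliptical population. The eigenvalues of the standardized estimator already reflect every departure, which makes them more likely to lie very far apart. More generally, two populations that give the estimator the same distribution have the same angular density, provided $n$ is coprime to $m$ or one of the two angular densities has an integrable $n$th power. A quantitative version of this statement is also given. The proofs rest on an exact asymptotic formula, with $n$ fixed, for the tail in which all the eigenvalues separate.

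*AMS subject classifications.* Primary 62H10, 62E10; secondary 62H11, 62G35.

*Key words and phrases.* Angular central Gaussian distribution, characterization, distribution-free, elliptical distribution, $M$-estimation, tail probability.

**1. Introduction and summary.** Let $x_1,\dots,x_n$ be nonzero vectors in $\mathbb R^m$, $n>m\ge2$, measured from a known center. Tyler (1987) estimates their scatter by the solution to

$$m\operatorname{ave}\{x_ix_i'/x_i'V^{-1}x_i\}=V.\tag{1.1}$$

Here the solution is taken in the set $\mathcal V$ of symmetric positive definite matrices of determinant one. It is denoted by $V(x)$, or by $V_n$ when the sample is random. Call a sample *stable* if, for $0<r<m$, every subspace of dimension $r$ contains fewer than $rn/m$ of its members. Stable samples form an open set. On this set $V(x)$ exists and is unique (Kent and Tyler (1988)), and it is continuous (see Dümbgen, Pauly and Schweizer (2015)). Also $V(Ax)=AV(x)A'$ whenever $|\det A|=1$.

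Equation (1.1) involves an observation $X$ only through its axis $\pm X/|X|$. Throughout, the axis is assumed to have an even density $f$ with respect to the uniform probability measure on the sphere, as it does whenever $X$ has a density. This is the *angular density*. It is extended to $\mathbb R^m\setminus\{0\}$ as a function constant on rays, and $\int f$ and $\|f\|_p$ refer to the uniform measure. Under this assumption the sample is stable with probability one.

Theorem 3.3 of Tyler (1987) states that, for $n>m(m+1)$, the standardized estimator has the same orthogonally invariant distribution under every elliptical population. The reason is that the standardized observations have $f=1$. Is this the only way in which that distribution can arise? More generally, how much of $f$ can be recovered from the distribution of $V_n$ at one sample size?

Large sample theory suggests that little can be recovered. By Tyler's Theorem 3.2, the limiting distribution depends only on moments of order at most four of the standardized axis. It is therefore the same for $f=1$ as for $f=1+Y$, where $Y$ is any small even spherical harmonic of degree six or more. It is shown here that the exact distribution, in contrast, retains all of $f$. The following conditions are used.

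CONDITION 1.1. Either $n=m+1$, or $n-m$ does not divide $m$.

CONDITION 1.2. Either $n$ and $m$ are coprime, or the angular density in question has an integrable $n$th power.

Condition 1.1 holds for all $n>2m$, and so throughout the range of Tyler's theorem. It also holds for all $n>m$ coprime to $m$.

The direct statement has been extended to generalized elliptical populations, whose radii may depend on their directions; see Frahm and Jaekel (2010) and the review by Taskinen, Frahm, Nordhausen and Oja (2023). No converse appears to be known. For $m=2$ the estimator is equivalent to the Cauchy maximum likelihood estimator, whose density under the Cauchy model was found for $n=3$ and $4$ by McCullagh (1996). In general dimension, Soloveychik and Wiesel (2015), Franks and Moitra (2020) and Lau and Ramachandran (2025) give finite sample deviation bounds for elliptical populations. Such bounds do not give exact tails, and they do not distinguish one population from another.

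Two earlier ideas are used. Bradley (1952) and Hotelling (1961) observed that, for fixed $n$, the far tail of Student's statistic is governed by the population density near degenerate samples; see also Zholud (2014). The degenerate samples for (1.1) are those with too many points near a subspace, as in the breakdown analysis of Dümbgen and Tyler (2005). The additional step taken here is to let the sample degenerate along a whole nested sequence of subspaces. The tail then factors, and its factors can be removed one at a time.

Section 2 describes the samples responsible for this tail, and Section 3 computes the tail under Condition 1.1; see Theorems 3.1 and 3.2. Section 4 draws the consequences, again under Condition 1.1. If the distribution of $V_n$ under $f$ is at most $K$ times that under $g$, and $g$ satisfies Condition 1.2, then $f\le K^{m/n}g$; see Theorem 4.1. The case $K=1$ identifies $f$. Theorem 4.2 shows, without Condition 1.2, that $f=1$ is the unique angular density for which the tail is lightest. The converse to Tyler's theorem is Corollary 4.1.

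**2. The configuration of the sample.** With $\lfloor\cdot\rfloor$ denoting the integer part, let

$$N_0=0,\qquad N_j=\lfloor jn/m\rfloor+1\quad(1\le j<m),\qquad N_m=n,\qquad k_j=N_j-N_{j-1}.$$

Thus $N_j$ is the smallest number of points that a stable sample cannot have in a subspace of dimension $j<m$. Every $k_j$ is positive, and $k_1\ge2$. A *labeling* is a map $t:\{1,\dots,n\}\to\{1,\dots,m\}$ that takes the value $j$ exactly $k_j$ times.

For $y\in\mathbb R^m$, write $y_{\le j}$ and $y_{>j}$ for its first $j$ and last $m-j$ coordinates. The ratio $\rho_j(y)=|y_{\le j}|/|y|$ is nondecreasing in $j$. For a sample $y_1,\dots,y_n$, let $s_j$ be the $N_j$th largest of the numbers $\rho_j(y_i)$, and let $s=\min_{j<m}s_j$. For any map $t$, labeling or not, put

$$A_t(\eta)=\{\rho_{t(i)}(y_i)\ge\eta\text{ for all }i\},\qquad 0<\eta<1.$$

By assigning the labels $1,2,\dots$ in turn, one sees that

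$$\{s\ge\eta\}=\bigcup_{\text{labelings }t}A_t(\eta).\tag{2.1}$$

In this section $y_i=Dx_i$, where the $x_i$ are independent standard normal vectors and $D=\operatorname{diag}(\sigma_1,\dots,\sigma_m)$, with $0<\sigma_1\le\dots\le\sigma_m$ and $\det D=1$. Define

$$\delta_j=\frac{\sigma_j}{\sigma_{j+1}},\qquad c_j=\prod_{l>j}\frac{\sigma_j}{\sigma_l},\qquad w(D)=\prod_{j=1}^mc_j^{k_j}=\prod_{j<m}\delta_j^{(m-j)N_j}.\tag{2.2}$$

The last equality follows from $c_j/c_{j+1}=\delta_j^{m-j}$ and $c_m=1$. The letter $C$ denotes constants that do not depend on $D$.

If $\rho_j(y_i)\ge\eta$, then $|y_{il}|\le\sigma_j|x_{i,\le j}|/\eta$ for each $l>j$. Since $y_{il}$ has density at most $1/\sigma_l$, conditioning on $x_{i,\le j}$ gives

$$\Pr\{\rho_j(y_i)\ge\eta\}\le C_\eta c_j,\qquad \Pr\{A_t(\eta)\}\le C_\eta\prod_ic_{t(i)}.\tag{2.3}$$

The next lemma shows that samples with small $s$ can be neglected. The difficulty arises when some $jn/m$ is an integer, since the sample can then split nearly into two complementary subspaces while $V(y)$ stays bounded.

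LEMMA 2.1. *Let $U\subset\mathcal V$ be compact. There are positive constants $\eta_0$ and $C$, depending only on $m$, $n$ and $U$, with the following properties.*

(i) *If $n$ and $m$ are coprime, then $V(y)\in U$ implies $s\ge\eta_0$.*

(ii) *If Condition 1.1 holds, then $\Pr\{V(y)\in U,\ s<\eta\}\le C\eta\,w(D)$ for $0<\eta\le\eta_0$.*

PROOF. Suppose $V(y)=LL'\in U$, with $L$ the lower triangular Cholesky factor, and let $\theta_i=L^{-1}y_i/|L^{-1}y_i|$. Equation (1.1) becomes $\sum_i\theta_i\theta_i'=(n/m)I$, and so

$$\sum_i|\theta_{i,\le j}|^2=jn/m.\tag{2.4}$$

As $L$ is triangular and ranges over a compact set, $|\theta_{i,\le j}|$ and $\rho_j(y_i)$ are within a constant factor of each other. The terms of (2.4) are at most one. If $jn/m$ is not an integer, at least $N_j$ of them must therefore be at least $1/(mn)$. Hence, for small $\eta_0$, the inequality $s_j<\eta_0$ is possible only when $m$ divides $jn$. This proves (i).

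For (ii), let $J=\{j<m:s_j<\eta_0\}$. For $j\in J$, let $I_j$ consist of the $jn/m=N_j-1$ indices with the largest values of $\rho_j$. By (2.4),

$$\sum_{i\in I_j}|\theta_{i,>j}|^2=\sum_{i\notin I_j}|\theta_{i,\le j}|^2\le Cs_j^2,\tag{2.5}$$

where $C$ does not depend on $\eta_0$. If $\eta_0$ is small enough, it follows that $I_j=\{i:\rho_j(y_i)\ge\eta_0\}$. In particular these sets increase with $j$. The following two statements are proved below.

(2.6) There is a labeling $t$ with $t(i)\le j$ for all $i\in I_j$, $j\in J$. It satisfies $\rho_{t(i)}(y_i)\ge\eta_0$ for every $i$, except that for each $j\in J$ one *exceptional* index with label $j$ may have $\rho_j(y_i)=s_j$ instead.

(2.7) There is a set of *basic* indices, exactly $j$ of which lie in $I_j$ for each $j\in J$. To each $j\in J$ one can attach two *spare* indices in $I_j$, all the spare indices being distinct and not basic. If $i$ is a spare index attached to $j$, then there is a unique representation $y_{i,\le j}=\sum_a\alpha_ay_{a,\le j}$, with $a$ running over the basic indices in $I_j$, and

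$$\Big|y_{il}-\sum_a\alpha_ay_{al}\Big|\le Cs_j|y_i|,\qquad l>j.$$

There are finitely many choices for $J$, the sets $I_j$, the labeling, and the exceptional, basic and spare indices. Fix one such choice. For $j\in J$, fix also $\varepsilon_j\in\{\eta_0,\eta_0/2,\eta_0/4,\dots\}$ and require $\varepsilon_j/2<s_j\le\varepsilon_j$. Put $H_i=|y_{i,\le t(i)}|$. By (2.6), $|y_i|\le CH_i/\kappa_i$, where $\kappa_i=\varepsilon_j$ for an exceptional index with label $j$, and $\kappa_i=1$ otherwise.

Condition on the entries $y_{il}$ with $l\le t(i)$. Reveal the others in order of increasing $l$, leaving the spare indices until last for each $l$. Each new entry is independent of what has been revealed and has density at most $1/\sigma_l$. It must fall in an interval of length $CH_i/\kappa_i$. If $i$ is a spare index attached to $j$ and $l>j$, then (2.7) confines it to an interval of length $C\varepsilon_jH_i/\kappa_i$, whose center has already been revealed.

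Each $j\in J$ thus contributes a factor $\varepsilon_j^{2(m-j)}$ through its spare indices, and at most $\varepsilon_j^{-(m-j)}$ through its exceptional index. The $H_i$ are independent, with $EH_i^{m-t(i)}\le C\sigma_{t(i)}^{m-t(i)}$. The probability in question is consequently at most

$$C\,E\Big\{\prod_i\prod_{l>t(i)}\frac{H_i}{\sigma_l}\Big\}\prod_{j\in J}\varepsilon_j^{m-j}\le Cw(D)\prod_{j\in J}\varepsilon_j.$$

The event $s<\eta$ requires $\min_j\varepsilon_j<2\eta$. Summing over these values of the $\varepsilon_j$ gives (ii).

PROOF OF STATEMENT (2.6). Starting from the empty set, construct increasing sets $T_j$ of size $N_j$, each having at most one member with $\rho_j<\eta_0$. The members of $T_j\setminus T_{j-1}$ receive the label $j$.

If $j\notin J$, at least $N_j$ indices have $\rho_j\ge\eta_0$. Add $k_j$ of them that are not in $T_{j-1}$. If $j\in J$, at most one member of $T_{j-1}$ lies outside $I_j$, so $T_{j-1}\cup I_j$ has $N_j$ or $N_j-1$ members. In the first case take this union as $T_j$. In the second case the union equals $I_j$; add to it an index with $\rho_j=s_j$, which becomes exceptional. □

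PROOF OF STATEMENT (2.7). Write $J=\{j_1<\dots<j_q\}$, with $j_0=0$ and $I_0$ empty. Let block $b$ consist of the $d_b=j_b-j_{b-1}$ coordinates in $(j_{b-1},j_b]$, and let group $b$ be $I_{j_b}\setminus I_{j_{b-1}}$. The group has $d_bn/m$ members.

By (2.5), the $\theta_i$ in group $b$ have coordinates $O(\eta_0)$ outside block $b$, and all other $\theta_i$ have coordinates $O(\eta_0)$ inside it. So the sum of $\theta_i\theta_i'$ over group $b$, restricted to block $b$, is $(n/m)I+O(\eta_0^2)$. By the Cauchy–Binet formula, some $d_b$ members of the group have a determinant in that block which is bounded away from zero. Call these basic.

The number of other members of the group is the positive integer $d_b(n-m)/m$. If it were one, then $n-m=m/d_b$ would be a divisor of $m$ greater than one, contrary to Condition 1.1. Hence two spare indices can be chosen from group $b$ and attached to $j=j_b$.

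The vectors $\theta_{a,\le j}$, for basic $a\in I_j$, form a square matrix that is block diagonal up to $O(\eta_0)$. For small $\eta_0$ it has a bounded inverse. Since $L$ is triangular, the $\alpha_a$ exist, are unique, and satisfy

$$|L^{-1}y_i|\,\theta_{i,\le j}=\sum_a\alpha_a|L^{-1}y_a|\,\theta_{a,\le j}.$$

It follows that $|\alpha_a|\,|L^{-1}y_a|\le C|y_i|$. The first $j$ coordinates of $L^{-1}(y_i-\sum_a\alpha_ay_a)$ vanish, and by (2.5) the others are at most $Cs_j|y_i|$ in absolute value. Multiplication by $L$ gives (2.7), and completes the proof of the lemma. □

The limiting samples have the following form. For a labeling $t$ and vectors $z_i\in\mathbb R^{m-t(i)}$, let

$$y_i^0(z)=(0,\dots,0,1,z_i')',$$

with the one in position $t(i)$.

LEMMA 2.2. *The sample $y^0(z)$ is stable for almost every $z$. As $z$ ranges over the values for which it is stable, $V\{y^0(z)\}$ takes every value in $\mathcal V$.*

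PROOF. By the Frobenius–König theorem, the rank of a matrix with generic entries in prescribed positions, and zeros elsewhere, is the least number of rows and columns that cover those positions. Scaling the rows does not change the rank. Hence, for almost every $z$, the vectors indexed by any set $I$ have rank

$$\min_{0\le j\le m}\big[m-j+\#\{i\in I:t(i)\le j\}\big].$$

Suppose this rank is at most $r$, where $0<r<m$. The minimum is then attained at some $j\ge1$ with $m-j\le r$, and

$$\#I\le\{r-(m-j)\}+(n-N_j).$$

If $j=m$, the right side is $r<rn/m$. If $j<m$, it is again less than $rn/m$, since $n-N_j<(m-j)n/m$. This proves stability.

Lower triangular matrices of determinant one preserve the form of $y^0(z)$, up to scalar multiples of its members. They act transitively on $\mathcal V$, which gives the second assertion. □

**3. Distribution theory: Widely separated eigenvalues.** Condition 1.1 is assumed throughout this section. Let $P=(p_1,\dots,p_m)$ be an orthogonal matrix, and let $dP$ denote Haar probability measure. For an even, nonnegative, integrable function $f$ on the sphere, and independent standard normal variables $u_1,\dots,u_m$, define

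$$F_j(P)=\frac{E\{|u_j|^{m-j}f(u_1p_1+\dots+u_jp_j)\}}{E|u_j|^{m-j}},\qquad \Psi_f(P)=\prod_{j=1}^mF_j(P)^{k_j}.\tag{3.1}$$

The function $F_j$ depends only on $p_1,\dots,p_j$. In particular $F_1=f(p_1)$ and $F_m=\int f$.

Under the weight $|u_j|^{m-j}$, the variable $|u_j|$ has the chi distribution with $m-j+1$ degrees of freedom. If $p_j$ is uniform on the unit sphere orthogonal to $p_1,\dots,p_{j-1}$, the argument of $f$ in (3.1) is therefore standard normal in $\mathbb R^m$. Consequently, under Haar measure,

$$E(F_j\mid p_1,\dots,p_{j-1})=\int f.\tag{3.2}$$

This also shows that $F_j$ is finite almost everywhere, and that changing $f$ on a null set changes $F_j$ only on a null set.

Let $\varphi\ge0$ be a continuous function on $\mathcal V$ with compact support, not identically zero. Put

$$T_Df(P)=\frac{E_f\,\varphi(DP'V_nPD)}{w(D)}=\frac1{w(D)}E\Big[\varphi\{V(y)\}\prod_if(Px_i)\Big],\tag{3.3}$$

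where $x_i$ and $y_i=Dx_i$ are as in Section 2. The second form follows from equivariance, because $f$ times the standard normal density has angular density $f$. It serves as the definition when $\int f\ne1$. Apart from the factor $w(D)$, (3.3) measures how often $V_n$ is within a bounded factor of $PD^{-2}P'$.

THEOREM 3.1. *Suppose Condition 1.1 holds. There is a constant $0<c(\varphi)<\infty$, not depending on $f$, such that as $\delta=\max_j\delta_j\to0$:*

(i) *$T_Df\to c(\varphi)\Psi_f$ in $L^1(dP)$ if $\|f\|_n<\infty$;*

(ii) *the positive part of $c(\varphi)\Psi_f-T_Df$ tends to zero in measure for every integrable $f$;*

(iii) *$T_Df\to c(\varphi)\Psi_f$ in measure for every integrable $f$, if $n$ and $m$ are coprime.*

PROOF. Apply Lemma 2.1 with $U$ the support of $\varphi$. Together with (2.1) and (2.3), it shows that $T_D1\le C$.

First let $f$ be continuous, and fix $P$ and $\eta\le\eta_0$. The event $s<\eta$ contributes at most $C\eta\|f\|_\infty^n$ to (3.3). For distinct labelings $t$ and $t^*$, the intersection of $A_t(\eta)$ and $A_{t^*}(\eta)$ is contained in $A_{\min(t,t^*)}(\eta)$. Since $c_j/c_{j+1}\to0$, its probability is $o\{w(D)\}$ by (2.3). By (2.1), it remains to find the contribution of each $A_t(\eta)$.

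For an index $i$ with label $j$, make the change of variables

$$u=x_{i,\le j},\qquad H=|y_{i,\le j}|,\qquad y_{i,>j}=\operatorname{sgn}(u_j)Hz_i.$$

Then $dx_i=c_j(H/\sigma_j)^{m-j}\,du\,dz_i$, and the condition $\rho_j(y_i)\ge\eta$ becomes $|z_i|^2\le\eta^{-2}-1$. The product of the factors $c_j$ over all indices is $w(D)$. Moreover $H/\sigma_j\le|u|$, and when $u_j\ne0$,

$$H/\sigma_j\to|u_j|,\qquad x_i\to(u',0)',\qquad y_i/\{\operatorname{sgn}(u_j)H\}\to y_i^0(z).$$

By Lemma 2.2 and the continuity of $V$ at stable samples, $\varphi\{V(y)\}\to\varphi[V\{y^0(z)\}]$ almost everywhere. The variable $z$ ranges over a bounded set, and the normal density of $x_i$ is at most that of $u$. Dominated convergence therefore applies.

In the limit the integrals over $z$ and over the $n$ variables $u$ separate. An index with label $j$ yields the factor $b_jF_j(P)$, where $b_j=(2\pi)^{-(m-j)/2}E|u_j|^{m-j}$. All labelings contribute equally, and so

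$$\limsup_{\delta\to0}|T_Df(P)-c_\eta(\varphi)\Psi_f(P)|\le C\eta\|f\|_\infty^n,$$

where

$$c_\eta(\varphi)=n!\prod_j\frac{b_j^{k_j}}{k_j!}\int_{\max_i|z_i|^2\le\eta^{-2}-1}\varphi[V\{y^0(z)\}]\,dz.$$

As $\eta$ decreases to zero, $c_\eta(\varphi)$ increases to a limit $c(\varphi)$. The limit is finite because $T_D1\le C$, and positive by Lemma 2.2 and continuity. Thus $T_Df\to c(\varphi)\Psi_f$ pointwise and boundedly, which proves (i) for continuous $f$.

Both $T_Df(P)$ and $\Psi_f(P)$ are integrals of $\prod_if(Px_i)$ with respect to measures that do not depend on $f$ or $P$ and have bounded total mass. For fixed nonzero $x_i$, the direction of $Px_i$ is uniform under $dP$. Hölder's inequality gives

$$\int\Big|\prod_if(Px_i)-\prod_ig(Px_i)\Big|\,dP\le n\|f-g\|_n\max(\|f\|_n,\|g\|_n)^{n-1}.$$

Approximation by continuous functions now proves (i) in general.

For (ii), let $f_M=\min(f,M)$. Then $T_Df\ge T_Df_M$, part (i) applies to $f_M$, and $\Psi_{f_M}$ increases to the almost everywhere finite function $\Psi_f$.

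For (iii), let $\pi_j$ be the standard normal distribution restricted to $\{\rho_j(Dx)\ge\eta_0\}$ and divided by $c_j$. Its mass is bounded, by (2.3). Lemma 2.1(i) and (2.1) give

$$0\le T_Df-T_Df_M\le C\sum_t\sum_i\Big\{\int(f-f_M)(Px)\,d\pi_{t(i)}\Big\}\prod_{a\ne i}\Big\{\int f(Px)\,d\pi_{t(a)}\Big\}.$$

Under $dP$, the first factor in braces has mean at most $C\|f-f_M\|_1$, and each of the others has mean at most $C\|f\|_1$. By Markov's inequality, the right side tends to zero in measure as $M\to\infty$, uniformly in $D$. Part (iii) follows from part (i) applied to $f_M$. □

The theorem can be restated in terms of eigenvalues and eigenvectors. For $V\in\mathcal V$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_m$, let

$$R(V)=\min_{j<m}\lambda_j/\lambda_{j+1}.$$

Write $R_n=R(V_n)$, and let $P_n$ be a matrix of corresponding orthonormal eigenvectors of $V_n$. Put

$$\beta=\frac12\sum_{j<m}(m-j)(N_j-j).$$

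THEOREM 3.2. *Suppose Condition 1.1 holds. There is a constant $0<B<\infty$, depending only on $m$ and $n$, with the following property. If $\|f\|_n<\infty$, and $h\ge0$ is a continuous function of $P$ that is unaffected by changes of sign of its columns, then*

$$\lim_{r\to\infty}r^\beta E_f\{h(P_n);\,R_n>r\}=B\int h\,\Psi_f\,dP.\tag{3.4}$$

*For an arbitrary angular density $f$, the lower limit is at least the right side.*

PROOF. Let $\nu$ be a measure on $\mathcal V$ invariant under $V\mapsto AVA'$, $|\det A|=1$. In the coordinates $W=PD^{-2}P'$, it is proportional to

$$\prod_{i<l}\Big(\frac{\sigma_l}{\sigma_i}-\frac{\sigma_i}{\sigma_l}\Big)\prod_{j<m}\frac{d\delta_j}{\delta_j}\,dP.$$

The first product is asymptotic to $\prod_j\delta_j^{-j(m-j)}$ as $\delta\to0$, and $R(W)=\delta^{-2}$.

Fix $\varepsilon>0$. Choose $\varphi$ to be orthogonally invariant and supported on matrices with all eigenvalues in $[e^{-\varepsilon},e^\varepsilon]$. Put $\varphi_W(V)=\varphi(DP'VPD)$. By invariance, $\varphi$ can be scaled so that $\int\varphi_W(V)\,d\nu(W)=1$ for every $V$. Let

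$$I_h(r)=\int_{R(W)>r}h(P)\,E_f\varphi_W(V_n)\,d\nu(W).$$

Since $N_j>j$ for $j<m$, Theorem 3.1(i), (2.2) and integration over the region $\max_j\delta_j<r^{-1/2}$ give

$$r^\beta I_h(r)\to B_\varepsilon\int h\,\Psi_f\,dP,\tag{3.5}$$

where $0<B_\varepsilon<\infty$ does not depend on $f$ or $h$.

If $\varphi_W(V_n)>0$, then $e^{-\varepsilon}W\le V_n\le e^\varepsilon W$. Corresponding eigenvalues then agree within a factor $e^\varepsilon$, so $R_n$ and $R(W)$ agree within a factor $e^{2\varepsilon}$. Furthermore, the inequality $p_l'V_np_l\le e^\varepsilon\lambda_l(W)$ shows that, for $i<l$, the squared inner product of $p_l$ with the $i$th column of $P_n$ is at most $e^{2\varepsilon}/R(W)$. Hence $P_n$ approaches $P$, up to column signs, uniformly as $R(W)\to\infty$. It follows from this and (3.5) that

$$I_h(re^{2\varepsilon})-o(r^{-\beta})\le E_f\{h(P_n);\,R_n>r\}\le I_h(re^{-2\varepsilon})+o(r^{-\beta}).$$

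Taking $f=h=1$ and letting $\varepsilon\to0$ shows that $r^\beta\Pr_1(R_n>r)$ has a positive finite limit $B$, and that $B_\varepsilon\to B$. The same inequalities then give (3.4).

The argument does not use $\int f=1$. Applying it to $\min(f,M)$ and letting $M\to\infty$ proves the last assertion. □

REMARK 3.1. For an angular density with $\|f\|_n<\infty$, the eigenvectors of $V_n$, given $R_n>r$, have a limiting distribution with density proportional to $\Psi_f$. When $m=2$, this is simply $f(p_1)^{\lfloor n/2\rfloor+1}$. When $n=m+1$, one has $\Psi_f=f(p_1)^2F_2\cdots F_{m-1}$, and (3.2) shows that $\Pr_f(R_n>r)/\Pr_1(R_n>r)\to\int f^2$.

**4. Recovering the angular density.** In this section $f$ and $g$ are angular densities, so that $F_m=1$. The factors of $\Psi_f$ can be removed in succession. Put $\Psi_f^{(j)}=\prod_{l\le j}F_l^{k_l}$. By (3.2),

$$\Psi_f^{(j-1)}=\Big[E\big\{(\Psi_f^{(j)})^{1/k_j}\,\big|\,p_1,\dots,p_{j-1}\big\}\Big]^{k_j}.\tag{4.1}$$

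This recursion starts from $\Psi_f^{(m-1)}=\Psi_f$ and ends at $\Psi_f^{(1)}=f(p_1)^{k_1}$. It is thus an inversion formula. Each of its steps preserves order and commutes with multiplication by a positive constant.

THEOREM 4.1. *Suppose Condition 1.1 holds and $g$ satisfies Condition 1.2. Let $f$ be any angular density. If, for some finite $K$ and $r$,*

$$\Pr\nolimits_f(V_n\in S)\le K\Pr\nolimits_g(V_n\in S)\quad\text{for all Borel sets }S\subset\{V:R(V)>r\},$$

*then, almost everywhere,*

$$f\le K^{1/(\lfloor n/m\rfloor+1)}g\le K^{m/n}g.$$

*In particular, if $V_n$ has the same distribution under $f$ and $g$, or even if the two distributions agree on one set $\{R>r\}$, then $f=g$ almost everywhere.*

PROOF. For small $\delta$, the function $V\mapsto\varphi(DP'VPD)$ vanishes outside $\{R>r\}$ for every $P$. Hence $T_Df\le KT_Dg$. Apply Theorem 3.1(ii) to $f$, and Theorem 3.1(i) or (iii) to $g$. This gives $\Psi_f\le K\Psi_g$ almost everywhere.

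By (4.1), the same inequality holds for each $\Psi^{(j)}$, and so $f^{k_1}\le Kg^{k_1}$. Both densities integrate to one, which forces $K\ge1$, and forces $f=g$ when $K=1$. Finally, $k_1>n/m$. □

In the other direction, $f\le Kg$ obviously bounds the likelihood ratio of the whole sample, and hence that of $V_n$, by $K^n$. Under the conditions of the theorem, $V_n$ therefore retains at least the fraction $1/m$ of the largest log likelihood ratio attainable from the $n$ axes. This is so although the dimension of $V_n$ does not grow with $n$.

For the comparison with elliptical populations, the eigenvalues are enough.

THEOREM 4.2. *Suppose Condition 1.1 holds. For every angular density $f$,*

$$\liminf_{r\to\infty}\frac{\Pr_f(R_n>r)}{\Pr_1(R_n>r)}\ \ge\ \int f^{\lfloor n/m\rfloor+1}\ \ge\ \Big(\int f^2\Big)^{\lfloor n/m\rfloor}.$$

*The right side exceeds one unless $f=1$ almost everywhere.*

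PROOF. By Theorem 3.2 the lower limit is at least $\int\Psi_f\,dP$. Jensen's inequality and (3.2) give $E(F_j^{k_j}\mid p_1,\dots,p_{j-1})\ge1$. Using this for $j=m-1,\dots,2$ yields $\int\Psi_f\,dP\ge\int f^{k_1}$. The second inequality is Jensen's inequality for $f^{k_1-1}$ under the density $f$. Lastly, $\int f^2=1+\int(f-1)^2$. □

Let $X$ now have a density in $\mathbb R^m$, and let $V_0$ be any symmetric positive definite matrix. Let $Z_n$ be the estimator computed from the standardized observations $V_0^{-1/2}x_i$. Apart from its normalization, this is the matrix in Theorem 3.3 of Tyler (1987). Call its distribution under an elliptical population with scatter matrix $V_0$ the *null distribution*.

COROLLARY 4.1. *Under Condition 1.1, and in particular for any one $n>2m$, the following are equivalent:*

(i) *the axis of $V_0^{-1/2}X$ is uniformly distributed;*

(ii) *$Z_n$ has the null distribution;*

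(iii) *the eigenvalues of $Z_n$ have their null distribution;*

(iv) *for some sequence of values $r\to\infty$, the probability that $R(Z_n)>r$ does not exceed its null value.*

*If the angular density of $V_0^{-1/2}X$ satisfies Condition 1.2, these are also equivalent to:*

(v) *the distribution of $Z_n$ is invariant under $Z\mapsto P'ZP$ for every orthogonal $P$.*

PROOF. Each of (i)–(iii) implies the next, and (iv) implies (i) by Theorem 4.2. Clearly (i) implies (v). Under (v), the angular densities $f$ and $f(P\,\cdot)$ give the estimator the same distribution. By Theorem 4.1 they agree almost everywhere for each $P$, so $f$ is constant almost everywhere. □

REMARK 4.1. Return to the example $f=1+Y$ of Section 1. Its estimator has exactly the elliptical limiting distribution. Yet at every sample size satisfying Condition 1.1, its far tail is heavier by a factor of at least $(1+\int Y^2)^{\lfloor n/m\rfloor}$, which grows exponentially with $n$. More generally, the test that rejects for large $R(Z_n)$ has power exceeding its level against any fixed nonuniform angular density, once the level is small enough. How small the level must be depends on $f$ and $n$, and nothing is asserted about conventional levels.

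The results carry over to an estimator of location and scatter, for which the entire population is recovered. Let $(\hat\mu_n,\hat\Sigma_n)$ be the maximum likelihood estimator of the $p$-variate Cauchy model, computed from a random sample from an arbitrary density on $\mathbb R^p$.

COROLLARY 4.2. *Suppose Condition 1.1 holds with $m=p+1$. Two densities on $\mathbb R^p$ that give $(\hat\mu_n,\hat\Sigma_n)$ the same distribution are equal almost everywhere, provided $n$ is coprime to $p+1$ or one of them is bounded by a multiple of the standard Cauchy density.*

PROOF. The solution to (1.1) for the vectors $(x_i',1)'$ is proportional to

$$\begin{pmatrix}\hat\Sigma_n+\hat\mu_n\hat\mu_n'&\hat\mu_n\\ \hat\mu_n'&1\end{pmatrix};$$

see Kent, Tyler and Vardi (1994). The angular density of $(X',1)'$, evaluated at $(x',1)'$, is the ratio of the density of $X$ to the standard Cauchy density at $x$. Theorem 4.1 now applies. □

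REMARK 4.2. Two questions are left open. The first concerns the sample sizes excluded by Condition 1.1, all of which are at most $2m$. For these, a group in the proof of (2.7) can have only one spare index, and the sum over the $\varepsilon_j$ in Lemma 2.1 is no longer controlled. The second is whether Condition 1.2 can be removed from Theorem 4.1. It plays no part in Theorem 4.2 or in the equivalence of (i)–(iv) in Corollary 4.1.
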